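# A Short Proof of Silverstein's Limit Theorems on the Eigenvectors of Sample Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n=(1/s)V_nV_n^{\mathrm T}$, where $V_n$ is $n\times s$ with i.i.d. real standardized entries and $n/s\to y>0$. Silverstein (1984) proved that, for nonrandom unit vectors $x_n$, the variables $\sqrt{n/2}\,(x_n^{\mathrm T}f(M_n)x_n-n^{-1}\operatorname{tr}f(M_n))$ have a joint Gaussian limit if the entries have fourth moment 3 and satisfy conditions on all higher moments. His functions $f$ are power series with radius of convergence greater than $(1+\sqrt y)^2$. We give a short proof, which needs only fourth moment 3, a finite sixth moment, and smoothness of $f$ on an interval $[0,b]$ with $b>(1+\sqrt y)^2$. The rank-one summands of $M_n$ have the same first two moments as those of a Wishart matrix, and a second order Lindeberg replacement of these summands reduces the problem to the Gaussian case. We also recover the necessity of the fourth moment condition, for entries with finite sixth moment.

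*Key words and phrases:* sample covariance matrix, eigenvectors, Wishart matrix, Lindeberg's method.

## 1. Introduction

Consider an infinite array $\{v_{jk}\}$ of i.i.d. real random variables, and the conditions

$$E(v_{11})=0,\qquad E(v_{11}^2)=1, \tag{1.1}$$

$$E(v_{11}^4)=3, \tag{1.2}$$

$$E(v_{11}^6)<\infty. \tag{1.3}$$

Write $V_n$ for its upper left $n\times s$ block, where $s=s(n)$ and $n/s\to y\in(0,\infty)$, and put $M_n=(1/s)V_nV_n^{\mathrm T}$. We denote by $\tilde M_n$ the Wishart matrix obtained when the entries are $N(0,1)$. Given nonrandom unit vectors $x_n\in\mathbb R^n$ and a real function $f$, set

$$S_n(f)=\sqrt{\frac n2}\Big(x_n^{\mathrm T}f(M_n)x_n-\frac1n\operatorname{tr}f(M_n)\Big), \tag{1.4}$$

and define $\tilde S_n(f)$ in the same way from $\tilde M_n$.

These variables test whether the eigenvectors of $M_n$ resemble the Haar distributed eigenvectors of $\tilde M_n$. Let $y_1,\dots,y_n$ be the coordinates of $x_n$ in an orthonormal eigenbasis of $M_n$, ordered by increasing eigenvalue, and let $X_n(t)=\sqrt{n/2}\sum_{k\le nt}(y_k^2-1/n)$. Then $S_n(f)=\int f(x)\,dX_n(F_n(x))$, where $F_n$ is the empirical distribution function of the eigenvalues. In the Wishart case $X_n$ converges to a Brownian bridge $W^0$. Silverstein [14] proved that, for a large class of entries and of functions $f$, the variables $S_n(f)$ have the limit that this would predict.

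We shall use two classical facts about eigenvalues, both *for the Wishart matrix only*. Let $F_y$ be the distribution with mass $\max(0,1-1/y)$ at $0$ and density

$$\frac{1}{2\pi yx}\sqrt{\big(x-(1-\sqrt y)^2\big)\big((1+\sqrt y)^2-x\big)},\qquad (1-\sqrt y)^2<x<(1+\sqrt y)^2 .$$

The theorem of Marčenko and Pastur [10] gives

$$\frac1n\operatorname{tr}f(\tilde M_n)\to\int f\,dF_y\quad\text{in probability, for bounded continuous } f, \tag{1.5}$$

and Geman's theorem [6] gives

$$P(\lambda_{\max}(\tilde M_n)>b)\to0\quad\text{for every } b>(1+\sqrt y)^2. \tag{1.6}$$

Let $\{Z(f)\}$ be a centered Gaussian family with covariance

$$E\big(Z(f)Z(g)\big)=\int fg\,dF_y-\int f\,dF_y\int g\,dF_y. \tag{1.7}$$

For functions vanishing at $0$, this is the law of the integrals $\int_{(1-\sqrt y)^2}^{(1+\sqrt y)^2}f(x)\,dW^0_{F_y(x)}$; see [14, (1.10) and (1.11)].

**Theorem 1.** *Assume (1.1)–(1.3). Let $f_1,f_2,\dots$ be real Borel functions on $[0,\infty)$ such that each $f_r$ agrees with a function in $C^\infty(\mathbb R)$ on an interval $[0,b_r]$, where $b_r>(1+\sqrt y)^2$. Then, for every sequence $\{x_n\}$ of nonrandom unit vectors,*

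$$\{S_n(f_r)\}_{r=1}^\infty\xrightarrow{\ \mathscr D\ }\{Z(f_r)\}_{r=1}^\infty\quad\text{in }\mathbb R^\infty .$$

**Theorem 2.** *Assume (1.1) and (1.3), and suppose $E(v_{11}^4)\ne3$. Then there is a sequence $\{x_n\}$ of nonrandom unit vectors for which $S_n(f)$, with $f(x)=x$, does not converge in distribution.*

These statements contain both theorems of [14]. The main one, Theorem 2 there, is the case of Theorem 1 in which $E|v_{11}|^m\le m^{\alpha m}$ for some $\alpha>0$ and all $m\ge2$, and each $f_r$ is given by a power series with no constant term and radius of convergence greater than $(1+\sqrt y)^2$. Theorem 1 of [14] assumes that all moments are finite. It consists of the case $f_r(x)=x^r$ together with the necessity of (1.2).

The proof in [14] computes mixed moments for polynomial $f$. It then reaches power series through a count of paths of length of order $\log n$. Silverstein [15] later treated polynomials under a finite fourth moment. Bai, Miao and Pan [1] covered analytic $f$ under a finite fourth moment, and allowed certain population covariances. They use truncation, a martingale central limit theorem, a computation of the limiting mean and covariance, and tightness on a contour. To obtain the centering in (1.4) they also invoke the central limit theorem of [3]. O'Rourke, Renfrew and Soshnikov [11] studied the entries of $f(M_n)$ for nonanalytic $f$, and Yang [16] treated general vectors and populations with the help of local laws. The later results go beyond ours in several directions. In particular, we do not reach the moment condition of [1, 15]. Nor do we address the convergence of $X_n$ itself. Our contribution is the proof.

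It starts from the following observation. If $\mathbf v=(v_1,\dots,v_n)^{\mathrm T}$ is a column of $V_n$, then (1.1) gives $E(v_jv_k)=\delta_{jk}$ and

$$E(v_jv_kv_lv_m)=\delta_{jk}\delta_{lm}+\delta_{jl}\delta_{km}+\delta_{jm}\delta_{kl}+\big(E(v_{11}^4)-3\big)\mathbf 1_{\{j=k=l=m\}}. \tag{1.8}$$

The third moment of $v_{11}$ does not appear. Thus (1.2) says exactly that the random matrix $\mathbf v\mathbf v^{\mathrm T}$ has the same mean and covariance as in the Gaussian case. Since $M_n$ is a sum of $s$ independent matrices $\mathbf v\mathbf v^{\mathrm T}/s$, we are in the setting of Lindeberg's proof of the central limit theorem [8]. Each replacement will cost $O(n^{-3/2})$, and the only information needed about a resolvent is the bound $\|(N-zI)^{-1}\|\le1/|\operatorname{Im}z|$. There is no path counting, truncation, tightness argument or resolvent asymptotics, and the mean and covariance come directly from the Wishart case.

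Several ingredients are borrowed. Reduction to the Wishart case is already used for polynomials in [14], and Lytova and Pastur [9] compare eigenvalue statistics with Gaussian ones by interpolating the entries. The argument closest to ours is that of Yaskov [17], who follows Girko and Gupta. He replaces whole columns, using the Sherman–Morrison formula and inequality (4.5) below, to identify the limiting eigenvalue distribution. Column replacement with higher order expansions is combined with local laws to study the largest eigenvalue in [12] and, recently, in [5]. The representation (4.1) is that of Helffer and Sjöstrand [7]. What we add is the use of (1.8) together with the interpolation (4.3), which makes column replacement accurate on the scale of the fluctuations with only elementary bounds.

Section 2 derives Theorem 1 from a comparison lemma, and Section 3 proves Theorem 2. The comparison lemma is proved in Section 4.

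We write $\|B\|_{\mathrm{HS}}=(\operatorname{tr}BB^*)^{1/2}$ for a matrix and $\|Y\|_p=(E|Y|^p)^{1/p}$ for a random variable. The letter $C$ denotes constants that may depend on the test function, the law of $v_{11}$ and the sequence $s(\cdot)$, but not on $n$.

## 2. Proof of Theorem 1

We need two lemmas. The first compares $M_n$ with $\tilde M_n$.

**Lemma 2.1.** *Assume (1.1)–(1.3), and let $f\in C_c^\infty(\mathbb R)$ be real. There is a constant $C$ such that, for all $n$ and all nonrandom real symmetric $n\times n$ matrices $A$ with $\|A\|_{\mathrm{HS}}\le\sqrt n$,*

$$\Big|E\,e^{i\operatorname{tr}Af(M_n)}-E\,e^{i\operatorname{tr}Af(\tilde M_n)}\Big|\le Cn^{-1/2}.$$

The proof is in Section 4. We apply the lemma twice, first with $A=I$ to control the largest eigenvalue.

**Corollary 2.1.** *Under (1.1)–(1.3), $P(\lambda_{\max}(M_n)>b)\to0$ for every $b>(1+\sqrt y)^2$.*

*Proof.* Fix $b'\in((1+\sqrt y)^2,b)$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[0,b']$ and to $0$ on $[b,\infty)$. Put $T_n=n-\operatorname{tr}\chi(M_n)$. By (1.6), its Wishart counterpart is zero with probability tending to one. Lemma 2.1, with $A=I$ and $f=-u\chi$, therefore gives $Ee^{iuT_n}\to1$ for every real $u$. Hence $T_n\to0$ in probability. But $T_n\ge1$ whenever $\lambda_{\max}(M_n)>b$. ∎

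The second lemma is the familiar Gaussian case (compare [14, Section 1]).

**Lemma 2.2.** *If $f$ is real, bounded and continuous, then $\tilde S_n(f)\to Z(f)$ in distribution.*

*Proof.* The law of $\tilde M_n$ is invariant under orthogonal conjugation, so the law of $\tilde S_n(f)$ is the same for all unit vectors $x_n$. We may therefore replace $x_n$ by $\mathbf g/|\mathbf g|$, where $\mathbf g$ is a standard Gaussian vector independent of $\tilde M_n$. Given $\tilde M_n$, the coordinates $g_k$ of $\mathbf g$ in an orthonormal eigenbasis are i.i.d. $N(0,1)$.

Let $\lambda_k$ be the corresponding eigenvalues and put $d_k=f(\lambda_k)-n^{-1}\sum_lf(\lambda_l)$. Since $\sum_kd_k=0$,

$$\tilde S_n(f)\overset{\mathscr D}{=}\frac{n}{|\mathbf g|^2}\,U_n,\qquad U_n=\frac1{\sqrt{2n}}\sum_{k=1}^nd_k(g_k^2-1).$$

The $d_k$ are uniformly bounded, and $\log Ee^{i\tau(g_1^2-1)}=-\tau^2+O(|\tau|^3)$ as $\tau\to0$. Thus, for fixed $u$,

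$$E\big(e^{iuU_n}\mid\tilde M_n\big)=\exp\Big(-\frac{u^2}{2n}\sum_kd_k^2+O(n^{-1/2})\Big).$$

By (1.5), applied to $f$ and $f^2$, we have $n^{-1}\sum_kd_k^2\to E(Z(f)^2)$ in probability. Bounded convergence gives $U_n\to Z(f)$ in distribution, and $n/|\mathbf g|^2\to1$ in probability. ∎

We can now prove the theorem. Since $S_n$ is linear in $f$ and (1.7) is bilinear, the Cramér–Wold device reduces it to showing that $S_n(f)\to Z(f)$ in distribution for each finite linear combination $f$ of the $f_r$.

Such an $f$ agrees with a real $\varphi\in C_c^\infty(\mathbb R)$ on some interval $[0,b]$ with $b>(1+\sqrt y)^2$. The variables $Z(f)$ and $Z(\varphi)$ have the same law, and $P(S_n(f)\ne S_n(\varphi))\to0$ by Corollary 2.1. Moreover,

$$S_n(\varphi)=\operatorname{tr}A_n\varphi(M_n),\qquad A_n=\sqrt{\frac n2}\Big(x_nx_n^{\mathrm T}-\frac1nI\Big),\qquad\|A_n\|_{\mathrm{HS}}^2=\frac{n-1}2 .$$

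Lemma 2.1, applied to $A_n$ and $u\varphi$, shows that $Ee^{iuS_n(\varphi)}-Ee^{iu\tilde S_n(\varphi)}\to0$ for every real $u$. Lemma 2.2 completes the proof. ∎

## 3. Proof of Theorem 2

The following standard estimate (see [2, Lemma 2.7]) is needed here and in Section 4. We include its proof.

**Lemma 3.1.** *Assume (1.1) and (1.3), and let $\mathbf v$ be a column of $V_n$. For every nonrandom complex $n\times n$ matrix $B$,*

$$\|\mathbf v^{\mathrm T}B\mathbf v-\operatorname{tr}B\|_3\le C\|B\|_{\mathrm{HS}},$$

*where $C$ depends only on $E(v_{11}^6)$.*

*Proof.* We may take $B$ real and symmetric. For martingale differences $Y_k$, Burkholder's square function inequality [4] and Minkowski's inequality give

$$\Big\|\sum_kY_k\Big\|_3^2\le C\Big\|\sum_kY_k^2\Big\|_{3/2}\le C\sum_k\|Y_k\|_3^2. \tag{3.1}$$

Now $\mathbf v^{\mathrm T}B\mathbf v-\operatorname{tr}B$ is the sum of the martingale differences

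$$Y_k=B_{kk}(v_k^2-1)+2v_k\sum_{l<k}B_{kl}v_l .$$

Independence and (3.1), applied to the inner sum, give $\|Y_k\|_3^2\le C\sum_{l\le k}B_{kl}^2$. A second application of (3.1) proves the lemma. ∎

As in [13], the function $f(x)=x$ suffices to detect the fourth moment. Write $m_4=E(v_{11}^4)$, let $\mathbf v_1,\dots,\mathbf v_s$ be the columns of $V_n$, and put $\xi_j=(x_n^{\mathrm T}\mathbf v_j)^2-1$. Then

$$S_n(f)=\sqrt{\frac n{2s}}\cdot\frac1{\sqrt s}\sum_{j=1}^s\xi_j-\sqrt{\frac n2}\Big(\frac1n\operatorname{tr}M_n-1\Big).$$

The last term has mean zero and variance $(m_4-1)/(2s)$, so it tends to zero in probability. For each $n$ the $\xi_j$ are i.i.d. and centered. Their third absolute moments are bounded, by Lemma 3.1 with $B=x_nx_n^{\mathrm T}$, and (1.8) gives

$$E(\xi_j^2)=2+(m_4-3)\sum_kx_{n,k}^4 .$$

Take $x_n=(1,0,\dots,0)^{\mathrm T}$ for even $n$ and $x_n=n^{-1/2}(1,\dots,1)^{\mathrm T}$ for odd $n$. By Lyapunov's central limit theorem, $S_n(f)$ converges to $N(0,y(m_4-1)/2)$ along the even integers and to $N(0,y)$ along the odd integers. (The first limit is the point mass at $0$ if $m_4=1$.) These laws differ when $m_4\ne3$. ∎

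## 4. Proof of Lemma 2.1

We first express $f$ through resolvents. Write $\eta=|\operatorname{Im}z|$. There is a continuous, compactly supported function $w$ on $\mathbb C$ such that

$$f(\lambda)=\int_{\mathbb C}\frac{w(z)}{\lambda-z}\,d^2z\quad(\lambda\in\mathbb R),\qquad|w(z)|\le C\eta^9, \tag{4.1}$$

where $d^2z$ is planar Lebesgue measure. To see this, take $\theta\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$, and set

$$f^\#(u+i\tau)=\theta(\tau)\sum_{k=0}^9f^{(k)}(u)\frac{(i\tau)^k}{k!},\qquad w=\frac1{2\pi}(\partial_u+i\partial_\tau)f^\# .$$

The identity in (4.1) is the Cauchy–Pompeiu formula for $f^\#$. For small $|\tau|$ the derivatives telescope to $w=f^{(10)}(u)(i\tau)^9/(2\pi\cdot9!)$, which gives the bound. From now on $z$ is a nonreal point of the support of $w$, so that $\eta\le|z|\le C$.

Next we reduce to a single column. Let $\mathbf v_1,\dots,\mathbf v_s$ be the columns of $V_n$, and let $\mathbf g_1,\dots,\mathbf g_s$ be independent standard Gaussian vectors, independent of $V_n$. Pass from $M_n$ to $\tilde M_n$ by replacing $\mathbf v_j$ with $\mathbf g_j$ for one $j$ at a time. At each step, condition on the other $s-1$ columns. Since there are $s\le Cn$ steps, it suffices to prove

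$$\Big|E\,e^{i\operatorname{tr}Af(N+\mathbf v\mathbf v^{\mathrm T}/s)}-E\,e^{i\operatorname{tr}Af(N+\mathbf g\mathbf g^{\mathrm T}/s)}\Big|\le Cn^{-3/2} \tag{4.2}$$

for every nonrandom real positive semidefinite matrix $N$, where $\mathbf v=\mathbf v_1$ and $\mathbf g=\mathbf g_1$. All constants below are independent of $N$, $A$, $z$ and $t$.

Put $R=(N-zI)^{-1}$. The Sherman–Morrison formula gives

$$\operatorname{tr}A\big(N+\mathbf v\mathbf v^{\mathrm T}/s-zI\big)^{-1}=\operatorname{tr}AR-\frac{\mathbf v^{\mathrm T}RAR\,\mathbf v/s}{1+\mathbf v^{\mathrm T}R\,\mathbf v/s}.$$

In the fraction on the right, we move $\mathbf v\mathbf v^{\mathrm T}$ along the segment joining it to its mean $I$. For $0\le t\le1$, let $P_t=((1-t)I+t\mathbf v\mathbf v^{\mathrm T})/s$ and

$$q_z(t)=\frac{\operatorname{tr}(RARP_t)}{1+\operatorname{tr}(RP_t)}=\frac{a+t\alpha}{c+t\gamma}, \tag{4.3}$$

where

$$a=\frac{\operatorname{tr}RAR}{s},\qquad\alpha=\frac{\mathbf v^{\mathrm T}RAR\,\mathbf v-\operatorname{tr}RAR}{s},\qquad c=1+\frac{\operatorname{tr}R}{s},\qquad\gamma=\frac{\mathbf v^{\mathrm T}R\,\mathbf v-\operatorname{tr}R}{s}.$$

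Define

$$Q(t)=\operatorname{Re}\int w(z)\big(\operatorname{tr}AR-q_z(t)\big)\,d^2z,\qquad h(t)=e^{iQ(t)}. \tag{4.4}$$

By (4.1), $Q(1)=\operatorname{tr}Af(N+\mathbf v\mathbf v^{\mathrm T}/s)$, while $Q(0)$ does not depend on $\mathbf v$. We shall expand $h$ to second order at $t=0$.

The denominator in (4.3) stays away from zero along the whole segment. Indeed, $N$ and $P_t$ are positive semidefinite, so $\operatorname{tr}(RP_t)=\sum_kp_k/(\mu_k-z)$ with $p_k\ge0$ and $\mu_k\ge0$. Hence

$$\operatorname{Im}\big(z(c+t\gamma)\big)=\operatorname{Im}z\,\Big(1+\sum_k\frac{p_k\mu_k}{|\mu_k-z|^2}\Big),\qquad\text{and so}\qquad\frac1{|c+t\gamma|}\le\frac{|z|}\eta\le\frac C\eta. \tag{4.5}$$

The operator norm of $R$ is at most $1/\eta$, so $\|R\|_{\mathrm{HS}}\le\sqrt n/\eta$ and $\|RAR\|_{\mathrm{HS}}\le\sqrt n/\eta^2$. The inequality $|\operatorname{tr}B|\le\sqrt n\,\|B\|_{\mathrm{HS}}$ and Lemma 3.1 now give

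$$|a|\le C\eta^{-2},\qquad|c|\le C\eta^{-1},\qquad\|\alpha\|_3\le Cn^{-1/2}\eta^{-2},\qquad\|\gamma\|_3\le Cn^{-1/2}\eta^{-1}. \tag{4.6}$$

Since $q_z$ is a linear fractional function of $t$, its derivatives are explicit:

$$q_z^{(k)}(t)=k!\,\frac{(c\alpha-a\gamma)(-\gamma)^{k-1}}{(c+t\gamma)^{k+1}},\qquad k\ge1. \tag{4.7}$$

By (4.5), (4.6) and Hölder's inequality,

$$\|q_z^{(k)}(t)\|_{3/k}\le Cn^{-k/2}\eta^{-2k-3}\le Cn^{-k/2}\eta^{-9},\qquad k=1,2,3.$$

For fixed $n$ and $\mathbf v$ we have $\alpha=O(\eta^{-2})$ and $\gamma=O(\eta^{-1})$, so these three derivatives are also $O(\eta^{-9})$ pointwise, uniformly in $t$. As $|w|\le C\eta^9$, we may differentiate (4.4) three times under the integral sign. Minkowski's inequality then gives

$$\|Q^{(k)}(t)\|_{3/k}\le Cn^{-k/2},\qquad k=1,2,3.$$

Now $h'''=(iQ'''-3Q'Q''-i(Q')^3)\,h$, and $|h|=1$ because $Q$ is real. Therefore

$$E|h'''(t)|\le\|Q'''(t)\|_1+3\|Q'(t)\|_3\|Q''(t)\|_{3/2}+\|Q'(t)\|_3^3\le Cn^{-3/2}.$$

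Taylor's formula with integral remainder yields

$$\Big|E\,h(1)-e^{iQ(0)}E\Big(1+iQ'(0)+\frac i2Q''(0)-\frac12Q'(0)^2\Big)\Big|\le Cn^{-3/2}. \tag{4.8}$$

It remains to look at the second expectation in (4.8). The numbers $a$ and $c$ are nonrandom, and $\alpha$ and $\gamma$ are linear in the entries of $\mathbf v\mathbf v^{\mathrm T}-I$. By (4.7) at $t=0$, $Q'(0)$ is a linear form and $Q''(0)$ a quadratic form in those entries, with coefficients that do not depend on $\mathbf v$ or its law. The expectation is thus determined by the moments $E(v_jv_k)$ and $E(v_jv_kv_lv_m)$. By (1.1), (1.2) and (1.8), these are the same for $\mathbf v$ and $\mathbf g$.

Estimate (4.8) also holds with $\mathbf g$ in place of $\mathbf v$, and $Q(0)$ is unchanged. Subtracting the two estimates gives (4.2) and proves the lemma. ∎
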